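# Exact verification of the best arm in response-adaptive trials with normal endpoints and a clinical target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response-adaptive trials that seek the treatment closest to a clinical target usually calibrate their final test by simulation over finitely many null scenarios. We present a fully sequential design that needs no calibration. For normal responses with known variances, and any number of arms and endpoints, we derive the exact distribution of the allocation, measured in interpolated information time. We prove that an unadjusted comparison of the two leading arms tests whether the selected arm is the unique best. Its type-I error rate is at most $\alpha$ for every trial size and all true means. The bound is sharp and extends to the whole ranking. The number of patients is fixed if the variances are equal; otherwise the total information is fixed. Compared with balanced allocation of the same information, the selection error exponent is equal for two arms and strictly larger for three or more. Local asymptotic power is at least as large, provided that the best arm lies a diverging number of standard errors from the target. When no arm is exactly on target, a weighted version attains a prescribed limiting allocation, and it retains finite-sample error control. For non-normal responses with a common unknown variance, a deterministic version controls the error asymptotically, uniformly over bounded means.

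## 1 Introduction

A multi-arm trial has to treat its own participants well and to reach a conclusion on which future patients can rely. Response-adaptive allocation serves the first aim, but it makes the sample sizes depend on the outcomes. Standard tests can then exceed their nominal level, and a simulation study cannot rule this out over a composite null hypothesis (Robertson and Wason, 2019).

We consider $K$ arms with continuous responses, where the best arm has the smallest distance $d_j=|\mu_j-\gamma|$ between its mean and a pre-specified target $\gamma$. Caruso and Mozgunov (2024) studied this setting for an oncology trial with three goals: to select the best arm, to establish that it is better than the second best, and to concentrate patients on the promising arms. They proposed the weighted-entropy designs WE$(p,\kappa)$, followed by a posterior comparison of the two leading arms. The cut-off is simulated under scenarios in which all arms have the same mean. This leaves open whether the second goal can be guaranteed in a trial that pursues the third. We show in Section 3.4 that, for their test with $\kappa>1/2$, the error can remain far above nominal levels as the trial grows, whichever fixed cut-off is used.

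For fixed designs, an unadjusted two-sided test of the winner against the runner-up verifies the winner in log-concave location families (Gutmann and Maymin, 1987). The same holds in exponential families with a Schur-concave carrier (Hung and Fithian, 2019). Fixed-sample selection by absolute means goes back to Rizvi (1963).

Finite-sample guarantees for adaptive trials address other questions. They cover two binary arms (Wei et al., 1990), comparisons with a control (Robertson and Wason, 2019), and linear functions of the means in batched Gaussian experiments (Chen and Andrews, 2023). Garivier et al. (2017) certify the arm closest to a target, but with an unbounded trial size and a threshold that is sharp only as $\alpha\to0$. Such certificates typically contain a union bound over the arms (de Heide, 2026). For the largest-mean problem, Imbens et al. (2025) show that elimination designs can dominate balanced allocation when $K\ge3$, and they leave open the testing of the selected arm.

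In this work, we meet the three goals with a single design. Each patient goes to the arm whose cumulative deviation from the target has so far been smallest. The arms then finish with the same deviation, and the evidence about the distances lies in their sample sizes. Our main result, Theorem 3, is that an explicit function of the two largest sample sizes and of the common deviation is a valid p-value for the selected arm. It needs no multiplicity adjustment, and it covers ties, partial nulls and arms exactly on target. Theorems 2 and 4 compare the design with balanced allocation. Theorem 5 obtains finite-sample error control together with the limiting allocation of any WE design with $\kappa>1/2$ and a common variance.

The allocation index is a continuous analogue of the play-the-winner rule (Zelen, 1969). A signed version appears in Tamatsukuri and Takahashi (2019). Its deterministic form belongs to the index class of Ouhamma et al. (2021), which also contains the rule of Locatelli et al. (2016). The facts that we use about Brownian exit times are classical (Ciesielski and Taylor, 1962; Pitman and Yor, 1981), and the reduction to the runner-up follows Hung and Fithian (2019). Their theorem does not apply directly, because stopping at a fixed size censors one arm and destroys the exponential family. We compute the censoring factor exactly and prove that it can only make the test conservative.

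## 2 Methodology

### 2.1 Model assumptions

Consider $K\ge2$ arms and $q\ge1$ endpoints. The responses $X_{1j},X_{2j},\dots$ on arm $j$ are $N_q(\mu_j,\sigma_j^2I)$ with $\sigma_j$ known. All responses are independent, and each is observed before the next allocation. Write $|\cdot|$ for the Euclidean norm, and put
$$d_j=|\mu_j-\gamma|,\qquad S_j(n)=\sum_{i\le n}(X_{ij}-\gamma).$$
A general known covariance $\Sigma_j$ is covered by working with $\Sigma_j^{-1/2}(X_{ij}-\gamma)$, in which case $d_j$ is the Mahalanobis distance. If $q=1$ and $\gamma$ is an upper bound for the means, the best arm is the one with the largest mean.

### 2.2 Allocation rule

Let $N_j$ be the number of patients on arm $j$. Under any design, the likelihood is proportional to
$$\prod_j\exp\Big\{(\mu_j-\gamma)'\frac{S_j(N_j)}{\sigma_j^2}-\frac{d_j^2}{2}\,\frac{N_j}{\sigma_j^2}\Big\}.$$
The statistic paired with $d_j^2$ is the information $N_j/\sigma_j^2$. This suggests equalising the norms of the scaled sums and letting the information vary.

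To equalise them exactly, set $Y_j(n/\sigma_j^2)=S_j(n)/\sigma_j^2$ and join consecutive values by independent, computer-generated Brownian bridges. Then $Y_1,\dots,Y_K$ are independent Brownian motions with drifts $\mu_j-\gamma$. Let $M_j(t)=\max_{s\le t}|Y_j(s)|$.

Fix a total information $\tau>0$. The *cumulative-deviation* (CD) design treats one patient per arm and then follows the rule
$$\text{assign the next patient to }\ \operatorname*{argmin}_j\ M_j(N_j/\sigma_j^2).\tag{1}$$
Recruitment stops as soon as $\sum_j(N_j-1)/\sigma_j^2\ge\tau$. With a common variance, $\tau=(N-K)/\sigma^2$ gives a trial of exactly $N$ patients.

The analysis uses the solution $(L,t_1,\dots,t_K)$ of
$$M_j(t_j)=L\quad(j=1,\dots,K),\qquad \sum_jt_j=\tau.\tag{2}$$
Let $[1],\dots,[K]$ denote the arms in decreasing order of $t_j$. Arm $[1]$ is selected; it has the smallest estimated distance $L/t_j$.

### 2.3 Exact distribution of the allocation

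Let $\sqrt{2\lambda_1}<\sqrt{2\lambda_2}<\cdots$ be the positive zeros of the Bessel function $J_{q/2-1}$. Let $f$ be the density of a sum of independent exponential variables with rates $\lambda_1,\lambda_2,\dots$, with $f=0$ on $(-\infty,0]$. For one endpoint,
$$\lambda_k=\frac{(2k-1)^2\pi^2}{8},\qquad f(x)=\frac\pi2\sum_{k\ge1}(-1)^{k-1}(2k-1)e^{-\lambda_kx}.$$
For $V$ uniform on the unit sphere, the product formula for Bessel functions gives
$$h(z):=\mathbb E\,e^{zV_1}=\prod_{k\ge1}\Big(1+\frac{z^2}{2\lambda_k}\Big),$$
which equals $\cosh z$ when $q=1$. Finally, define
$$f_d(\ell,t)=h(d\ell)\,e^{-d^2t/2}\,\ell^{-2}f(t/\ell^2),$$
$$e_k(x)=\int_0^xe^{-\lambda_ka}\frac{f(x-a)}{f(x)}\,da,\qquad H_\theta(x)=\sum_{k\ge1}\frac{\lambda_k}{\lambda_k+\theta}\,e_k(x).$$

**Theorem 1.** *Under the CD design, (2) almost surely has a unique solution. It satisfies $t_j\le N_j/\sigma_j^2$, so it can be computed from the recruited patients. The joint density of $(L,t_1,\dots,t_{K-1})$ is*
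$$2\ell\ \prod_{j=1}^Kf_{d_j}(\ell,t_j)\ \sum_{i=1}^KH_{d_i^2\ell^2/2}(t_i/\ell^2),\qquad \ell>0,\quad t_j>0,\quad \sum_jt_j=\tau.\tag{3}$$

Proofs are collected in the Supplementary Material. By the stopping rule, the differences $N_j/\sigma_j^2-t_j$ are bounded uniformly in $\tau$. In the trial of $N$ patients with a common variance, the numbers $N_j-\sigma^2t_j$ are non-negative and sum to $K$. Thus $\sigma_j^2t_j$ is an interpolated sample size.

For fixed $\ell$, the product in (3) is an exponential family with natural parameters $-d_j^2/2$. The directions of the means from the target have disappeared. The final sum accounts for the arm that is being sampled when the information runs out.

### 2.4 Allocation ratios and selection of the best arm

Our benchmark, denoted FR, gives information $\tau/K$ to each arm and selects the sample mean closest to $\gamma$. With a common variance it is equal allocation. If $d_1<d_2\le\dots\le d_K$, Cramér's theorem gives it the selection error exponent $(d_2-d_1)^2/(4K)$.

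**Theorem 2.** *Consider the CD design with $d_1\le\dots\le d_K$.*

*(i) For every $\tau$ and $i<j$, $t_i$ is stochastically at least as large as $t_j$, and $\mathbb P([1]=i)\ge\mathbb P([1]=j)$.*

*(ii) As $\tau\to\infty$, $t_j/\tau\to d_j^{-1}/\sum_kd_k^{-1}$ in probability if $d_1>0$. If $0=d_1<d_2$, then $t_1/\tau\to1$ in probability.*

*(iii) If $d_1<d_2$, then $-\tau^{-1}\log\mathbb P([1]\ne1)\to\mathcal E$, where $\mathcal E$ is the unique solution of*
$$2\sqrt{\tfrac12(d_1^2+d_2^2)-2\mathcal E}+\sum_{k\ge3}\sqrt{d_k^2-2\mathcal E}=\sum_{k=1}^Kd_k.\tag{4}$$
*Moreover, $\mathcal E\ge(d_2-d_1)^2/(4K)$, with equality if and only if $K=2$.*

With a common variance and $d_1>0$, the average distance from the target of the treatments received tends to the harmonic mean of the $d_j$. Under FR it is their arithmetic mean. Part (iii) shows that this gain costs nothing in the error exponent. For example, at $d=(0,1,1,1)$ the share of the best arm tends to one, and $\mathcal E=23/288$ against $18/288$ for FR.

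## 3 Exact hypothesis testing procedure

### 3.1 Hypothesis testing

For $r=1,\dots,K-1$, consider the claim
$$C_r:\quad d_{[r]}<\min_{s>r}d_{[s]}.$$
Claim $C_1$ says that the selected arm is the unique best. Claims $C_1$ and $C_2$ together say that the two best arms have been identified in the correct order.

Put $x_j=t_j/L^2$ and define
$$p_r=\psi(x_{[r]},x_{[r+1]}),\qquad \psi(x,y)=\frac{\int_0^{y}f(u)f(x+y-u)\,du}{\int_0^{(x+y)/2}f(u)f(x+y-u)\,du}.\tag{5}$$
We declare $C_r$ whenever $p_1,\dots,p_r$ are all at most $\alpha$. The function $\psi$ depends only on the number of endpoints.

### 3.2 Controlling the type-I error rate

**Theorem 3.** *Under the model of Section 2.1 and the CD design, the following hold for every $K\ge2$, $q\ge1$, $\tau>0$ and $\alpha\in(0,1)$.*

*(i) For all means, $\mathbb P(p_1\le\alpha,\ C_1\text{ is false})\le\alpha\,\mathbb P(C_1\text{ is false})$.*

*(ii) For all means, the probability of declaring at least one false claim among $C_1,\dots,C_{K-1}$ is at most $\alpha$.*

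*(iii) The supremum over the means of $\mathbb P(p_1\le\alpha,\ C_1\text{ is false})$ equals $\alpha$.*

The null hypothesis of Caruso and Mozgunov (2024) is that the two smallest distances coincide. Then $C_1$ is false whichever arm is selected, so (i) gives $\mathbb P(p_1\le\alpha)\le\alpha$ throughout that null. Part (i) also bounds the probability of certifying the wrong arm when a unique best arm exists.

### 3.3 Power

Let $Z_1,\dots,Z_K$ be independent standard normal variables and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. For gaps $\delta_2,\dots,\delta_K\in[0,\infty]$, define
$$\Pi(\rho)=\mathbb P\Big\{Z_1-\max_{j\ge2}\big(Z_j-\delta_j\sqrt\rho\big)>\sqrt2\,z_{\alpha/2}\Big\}.$$

**Theorem 4.** *Consider the CD design with $d_1\le\dots\le d_K$, and let $\tau\to\infty$.*

*(i) For fixed means with $d_1<d_2$, $\mathbb P([1]=1,\ p_1\le\alpha)\to1$.*

*(ii) Suppose that the means vary with $\tau$ so that $\sqrt\tau d_1\to\infty$, $\sqrt\tau(d_j-d_1)\to\delta_j$ and $d_1^{-1}/\sum_kd_k^{-1}\to\rho$. Then $\mathbb P([1]=1,\ p_1\le\alpha)\to\Pi(\rho)$.*

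In the regime of (ii), the estimated distances under FR are asymptotically normal with variance $K/\tau$. The two-sided z-test of the two leading arms therefore has limiting power $\Pi(1/K)$. Since $\rho\ge1/K$ and $\Pi$ is non-decreasing, the exact test after CD is asymptotically at least as powerful.

### 3.4 Comparison with a fixed posterior cut-off

For $q=1$, after a burn-in of $B$ patients per arm, WE$(p,\kappa)$ samples the arm with the smallest current value of
$$G_j(n)=\tfrac12r_j(n)^2z_j(n)^2-\tfrac12r_j(n),\qquad z_j(n)=\frac{S_j(n)}{\sigma_j\sqrt n},\quad r_j(n)=\frac1{1+\sigma_j^{p-2}n^{1-\kappa}}.$$
It ranks the arms by the distances of their sample means from $\gamma$. Its test statistic $\widehat\pi$ is the flat-prior posterior probability that the first arm is closer to $\gamma$ than the second.

**Proposition 1.** *Let $\mu_1=\mu_2=\gamma$ and $\mu_j\ne\gamma$ for $j\ge3$. Fix $B\ge1$ and a cut-off $\eta<1$, and let $N\to\infty$. Under WE$(p,\kappa)$ with $\kappa\ge1$, $\mathbb P(\widehat\pi>\eta)\to1$. If $1/2<\kappa<1$, then*
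$$\liminf_N\mathbb P(\widehat\pi>\eta)\ge1-\prod_{j=1}^2\big\{2\Phi\big(r_j(B)^{-1/2}\big)-1\big\}.$$

Take $B=5$ and $\sigma_1=\sigma_2=2$, as in the simulations of Caruso and Mozgunov (2024). The lower bound exceeds $0.28$ for WE$(1,0.55)$, $0.19$ for WE$(2,0.7)$ and $0.34$ for WE$(1,0.8)$. For WE$(2,1.1)$ the error tends to one. This does not contradict their results at $N=100$. It shows that no cut-off controls these designs at the 5% level for all trial sizes.

## 4 Tuning the trade-off between exploration and exploitation

Let $w:(0,\infty)\to(0,\infty)$ be continuous, and suppose that information shares proportional to $w(d_j)$ are wanted. Use a burn-in of $B$ patients per arm to compute $\widehat d_j=|\bar X_j-\gamma|$, and put $c_j=\widehat d_j\,w(\widehat d_j)$. Restart the sums and run the CD design with $M_j/c_j$ in place of $M_j$ in (1) and (2). We call this design CD$(w)$.

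Let $t_j^\circ$ be the first time at which $M_j$ reaches $c_jL$, and select the arm $j$ that maximises $t_j^\circ/c_j$. Put $g_i(t)=f\{t/(c_iL)^2\}$. For each $k\ne j$, define
$$\tilde p_k=\frac{\int_0^\infty g_j(t_j^\circ+s)\,g_k(t_k^\circ-s)\,ds}{\int_{-b_k}^\infty g_j(t_j^\circ+s)\,g_k(t_k^\circ-s)\,ds},\qquad b_k=\min\Big\{\frac{c_kt_j^\circ-c_jt_k^\circ}{c_j+c_k},\ t_j^\circ-c_j\max_{i\ne j,k}\frac{t_i^\circ}{c_i}\Big\},$$
where the second term is omitted if $K=2$. Here $b_k$ is the largest amount that can be moved from $t_j^\circ$ to $t_k^\circ$ without changing the selection. The selected arm is declared the unique best if $\max_k\tilde p_k\le\alpha$.

**Theorem 5.** *Consider CD$(w)$ under the model of Section 2.1.*

*(i) For every $B\ge1$, $\tau>0$ and all means, the probability of a false declaration is at most $\alpha$.*

*(ii) Let $B\to\infty$ and $B/\tau\to0$. Suppose that $d_1=\min_jd_j$, $d_j\to d_j^*\in(0,\infty)$ and $\sqrt\tau(d_j-d_1)\to\delta_j$. Then, in probability,*
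$$\frac{N_j}{\sigma_j^2\tau}\to\rho_j=\frac{w(d_j^*)}{\sum_kw(d_k^*)},$$
*and the probability of declaring arm 1 the best tends to $\Pi(\rho_1)$.*

For a common variance, $w(d)=d^{-2/\min(2\kappa-1,\,1)}$ gives the limiting allocation of WE$(p,\kappa)$ with $\kappa>1/2$ (Caruso and Mozgunov, 2024, Theorem 3). Their whole range of limiting allocations is therefore compatible with finite-sample error control.

## 5 Robustness under model misspecification

Suppose now that $X_{ij}=\mu_j+\sigma\varepsilon_{ij}$ with $\sigma$ unknown. The errors are independent, and within each arm they have a fixed common law with mean zero and identity covariance.

No interpolation is used. After one patient per arm, assign each remaining patient, up to a total of $N$, to the arm with the smallest $|S_j(N_j)|$, breaking ties by label. Rank the arms by $N_j$ and compute (5) with
$$x_j=\widehat\sigma^2N_j/\Lambda^2,\qquad \Lambda=\min_j\max_{n\le N_j}|S_j(n)|,$$
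where $\widehat\sigma^2$ is the pooled within-arm variance. Nothing is declared if $\widehat\sigma\Lambda=0$.

**Theorem 6.** *For this procedure and every $D<\infty$,*
$$\limsup_{N\to\infty}\ \sup_{\max_jd_j\le D}\mathbb P(p_1\le\alpha,\ C_1\text{ is false})\le\alpha.$$
*For bounded means, Theorem 4(ii) also holds, with $\tau=N/\sigma^2$.*

The supremum includes means at or near the target, where the allocation ratios remain random in the limit.

## 6 Discussion and future directions

When the aim is to find the arm closest to a target, adaptive allocation can be chosen so that it simplifies the inference. Equalising the cumulative deviations removes the directions of the means and leaves one log-concave statistic for each distance. The comparison of the two leading arms then has a finite-sample guarantee.

That guarantee requires normal responses, known variances and the auxiliary bridges; Theorem 6 removes these requirements only asymptotically. The comparisons of selection error and power with FR are asymptotic, and we make no power comparison when the best arm is within $O(\tau^{-1/2})$ of the target. The exponent (4) is proved for CD only. Finite-sample power has not been assessed numerically. Delayed responses, time trends and an exact test for unknown variances remain open.

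# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

We allow constant weights $c_j>0$, which are needed for Theorem 5. Let $T_j(\ell)=\inf\{t:M_j(t)\ge\ell\}$ and
$$\bar\nu_j(\ell,a)=\frac2\ell\sum_k\frac{\lambda_k}{\lambda_k+d_j^2\ell^2/2}\,e^{-(\lambda_k/\ell^2+d_j^2/2)a}.$$

**Lemma 1.** *Almost surely, the system $M_j(t_j)=c_jL$, $\sum_jt_j=\tau$ has a unique solution, and $t_j=t_j^\circ:=T_j(c_jL)$ for all arms but one, denoted $I$. On $\{I=i\}$, the vector $(L,t_1^\circ,\dots,t_K^\circ)$ has density*
$$c_i\,\bar\nu_i\Big(c_i\ell,\ \tau-\sum_jt_j^\circ\Big)\prod_jf_{d_j}(c_j\ell,t_j^\circ),\qquad\sum_jt_j^\circ<\tau.\tag{6}$$
*Under the rule based on $M_j/c_j$, we have $t_j\le N_j/\sigma_j^2$ for all $j$.*

*Proof.* Consider one arm and drop its index. With zero drift, $|Y|$ is a continuous strong Markov process, so $T$ has independent increments. By rotational invariance, $Y(T(\ell))$ is uniform on the sphere of radius $\ell$ and independent of $(T(l))_{l\le\ell}$. Girsanov's formula then shows that a drift of norm $d$ changes the law of $(T(l))_{l\le\ell}$ by the factor $h(d\ell)e^{-d^2T(\ell)/2}$.

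This factor has mean one. Hence, with zero drift,
$$\mathbb Ee^{-sT(\ell)}=1/h(\ell\sqrt{2s})=\prod_k(1+s\ell^2/\lambda_k)^{-1}.$$
Under drift $d$, it follows that $T(\ell)$ has density $f_d(\ell,\cdot)$ and is distributed as a sum of independent exponentials with rates $\lambda_k/\ell^2+d^2/2$. The increments remain independent, because the factor is a product over them. Frullani's integral gives
$$-\log\mathbb Ee^{-sT(\ell)}=\int_0^\ell\!\!\int_0^\infty(1-e^{-su})\,\nu(l,u)\,du\,dl,\qquad\nu(l,u)=\frac2{l^3}\sum_k\lambda_ke^{-(\lambda_k/l^2+d^2/2)u}.$$
So the left-continuous process $T(\ell)$ has the law of the sum of the marks $u$ over the points $(l,u)$, $l<\ell$, of a Poisson process with intensity $\nu$. Also, $\int_a^\infty\nu(\ell,u)\,du=\bar\nu(\ell,a)$.

Put $U(\ell)=\sum_jT_j(c_j\ell)$. This is a strictly increasing pure-jump process, so the intervals $(U(\ell),U(\ell+))$ cover Lebesgue-almost every positive number. With zero drifts, Brownian scaling shows that the probability of covering $\tau$ does not depend on $\tau$, so it equals one. The same holds for all drifts, by equivalence of the path laws on bounded time intervals.

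Almost surely no two arms jump at the same $\ell$. Since $\{t:M_j(t)=\ell\}=[T_j(\ell),T_j(\ell+)]$, the first assertion follows.

There is exactly one jump $(i,\ell,u)$ with $U(\ell)<\tau<U(\ell)+u$. Sum over the jumps and apply the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For bounded measurable $\phi$, the expectation of $\phi(L,t^\circ)$ on $\{I=i\}$ equals
$$\int_0^\infty\mathbb E\Big[\phi\big(\ell,(T_j(c_j\ell))_j\big)\,c_i\bar\nu_i\big(c_i\ell,\tau-U(\ell)\big);\ U(\ell)<\tau\Big]d\ell.$$
This is (6).

Finally, let $\ell^*=\min_jM_j(N_j/\sigma_j^2)/c_j$. Indices never decrease, and an arm is sampled only when its index is minimal. Hence $M_j\{(N_j-1)/\sigma_j^2\}\le c_j\ell^*$. Choose $s_j\in[(N_j-1)/\sigma_j^2,\,N_j/\sigma_j^2]$ with $M_j(s_j)=c_j\ell^*$.

The stopping rule gives $\sum_js_j\ge\tau$, which excludes $L>\ell^*$. If $L<\ell^*$, then $t_j<s_j$ for all $j$. If $L=\ell^*$, then $t_j=s_j$ for $j\ne I$, and so $t_I\le s_I$. ∎

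To prove Theorem 1, take $c_j=1$. On $\{I=i\}$ we have $t_i=t_i^\circ+a$, where $a=\tau-\sum_jt_j^\circ$. Directly from the definitions,
$$\int_0^{t_i}f_{d_i}(\ell,t_i-a)\,\bar\nu_i(\ell,a)\,da=2\ell\,f_{d_i}(\ell,t_i)\,H_{d_i^2\ell^2/2}(t_i/\ell^2).$$
Integrating (6) over $a$ and summing over $i$ gives (3). ∎

### A.2 Shape of the censoring factor

**Lemma 2.** *The density $f$ is continuous, log-concave and positive on $(0,\infty)$. For $0\le\theta\le\theta'$:*

*(a) $\lambda_1x/(\lambda_1+\theta)\le H_\theta(x)\le x=H_0(x)$;*

*(b) $H_\theta-H_{\theta'}$ is non-decreasing;*

*(c) $H_\theta$ is concave.*

*Proof.* Let $f^{(n)}$ be the convolution of the first $n$ exponential densities. It is log-concave. Since $f^{(2)}$ is bounded and uniformly continuous on $\mathbb R$, and $\sum_k1/\lambda_k<\infty$, we have $f^{(n)}\to f$ uniformly. Thus $f$ is continuous and log-concave. Its support is $[0,\infty)$, so it is positive in the interior.

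By log-concavity, $f(x-a)/f(x)$ is non-decreasing in $x$ for every $a>0$. Hence each $e_k$ is non-decreasing. The functions $xf(x)$ and $\sum_ke_k(x)f(x)$ have the same Laplace transform, $\widehat f(s)\sum_k(\lambda_k+s)^{-1}$. So $\sum_ke_k(x)=x$ almost everywhere, and everywhere by monotonicity. This proves (a) and (b).

For (c) we use a variation-diminishing argument in the style of Karlin (1968). Put $\beta_k=\theta/(\lambda_k+\theta)$ and $G(x)=x-H_\theta(x)=\sum_k\beta_ke_k(x)$. Say that a function has a *hump* if it takes the strict signs $-,+,-$ at three increasing points of $(0,\infty)$. If $G$ were not convex, $G(x)-ax-b$ would have a hump for some real $a,b$. Now
$$\{G(x)-ax-b\}f(x)=(f*\chi)(x)-bf(x),\qquad\chi(u)=\sum_k(\beta_k-a)e^{-\lambda_ku},$$
and $\chi$ is integrable on $(0,\infty)$.

The coefficients $\beta_k-a$ are non-increasing. If they are non-negative for $k\le m$ and negative for $k>m$, every term of $e^{\lambda_mu}\chi(u)$ is non-decreasing in $u$. If there is no such $m\ge1$, then $\chi$ has constant sign. In either case there is $u_0\in[0,\infty]$ with $\chi\le0$ before $u_0$ and $\chi\ge0$ after it.

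Let $v_n=f^{(n)}*\chi-bf^{(n)}$. The function
$$e^{\lambda_1x}v_1(x)/\lambda_1=-b+\int_0^xe^{\lambda_1u}\chi(u)\,du$$
is non-increasing and then non-decreasing, so $v_1$ has no hump. For $n\ge2$,
$$e^{\lambda_nx}v_n(x)/\lambda_n=\int_0^xe^{\lambda_nu}v_{n-1}(u)\,du.$$
A hump of $v_n$ at $y_1<y_2<y_3$ would force $v_{n-1}$ to be negative somewhere in $(0,y_1)$, positive somewhere in $(y_1,y_2)$ and negative somewhere in $(y_2,y_3)$. By induction no $v_n$ has a hump, and so neither does the pointwise limit $f*\chi-bf$. Hence $G$ is convex. ∎

By (3), given $L=\ell$, the vector $x=t/\ell^2$ has density proportional to
$$\prod_jf(x_j)e^{-\theta_jx_j}\ \sum_iH_{\theta_i}(x_i),\qquad\theta_j=d_j^2\ell^2/2,\tag{7}$$
on the simplex $\sum_jx_j=\tau/\ell^2$.

### A.3 Proof of Theorem 2

(i) Let $\theta_i\le\theta_j$ and $x_i<x_j$. Exchanging $x_i$ and $x_j$ does not decrease the product in (7). By Lemma 2(b), it does not decrease the sum either. Apply this exchange to the events $\{t_i\le a<t_j\}$ and $\{[1]=j\}$ to obtain the two assertions.

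(ii) Write $Y_j(t)=(\mu_j-\gamma)t+W_j(t)$. For $t\le\tau$ we have $|M_j(t)-d_jt|\le\max_{s\le\tau}|W_j(s)|$. Thus $d_jt_j=L+O_P(\sqrt\tau)$ for every $j$, and both limits follow from $\sum_jt_j=\tau$.

(iii) Let $F(\mathcal E)$ be the left side of (4) minus the right side. It is continuous and strictly decreasing on $[0,(d_1^2+d_2^2)/4]$, positive at the left end and negative at the right end. So it has a unique root, which is interior.

By (i),
$$\mathbb P(t_2>t_1)\le\mathbb P([1]\ne1)\le(K-1)\,\mathbb P(t_2>t_1).$$
Define positive distances $d'$ by
$$d_1'^2=d_2'^2=\tfrac12(d_1^2+d_2^2)-2\mathcal E,\qquad d_k'^2=d_k^2-2\mathcal E\quad(k\ge3).$$
Then $\sum_kd_k'=\sum_kd_k$ by (4). Restricting the average that defines $h$ to a spherical cap gives $c(1+z)^{-q}e^z\le h(z)\le e^z$ for some $c>0$. Formula (3) and Lemma 2(a) therefore give
$$\mathbb P_d(t_2>t_1)=e^{-\mathcal E\tau}\,\mathbb E_{d'}\Big[R\,e^{-(d_2^2-d_1^2)(t_2-t_1)/4};\ t_2>t_1\Big],$$
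where $R$ and $1/R$ are bounded by a polynomial in $L$ that does not depend on $\tau$.

Since $L\le M_1(\tau)$, the expectation is at most polynomial in $\tau$. Under $d'$, symmetry and (ii) show that the event $\{0<t_2-t_1\le\epsilon\tau,\ L\le2d_1'\tau\}$ has probability tending to $1/2$, for every $\epsilon>0$. Hence the expectation is $e^{o(\tau)}$, and the exponent is $\mathcal E$.

For the comparison, put $\bar d=(d_1+d_2)/2$ and $a=(d_2-d_1)^2/(2K)$. Since $\tfrac12(d_1^2+d_2^2)-a-\bar d^2=(K-2)a/2$,
$$F(a/2)=\sum_{k\ge3}\left\{\frac a{\bar d+\sqrt{\tfrac12(d_1^2+d_2^2)-a}}-\frac a{d_k+\sqrt{d_k^2-a}}\right\}.$$
The sum is empty when $K=2$. Otherwise every term is positive, because $d_k\ge d_2>d_1$. ∎

### A.4 Proof of Theorem 3

For a density $g$ on $\mathbb R$, define
$$Q_g(x,y;a)=\frac{\int_0^\infty g(x+s)g(y-s)\,ds}{\int_{-a}^\infty g(x+s)g(y-s)\,ds},\qquad\psi_g(x,y)=Q_g\Big(x,y;\frac{x-y}2\Big).$$
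Then $\psi_f=\psi$. These ratios are unchanged by exponential tilting of $g$. For the standard normal density $\varphi$, we have $\psi_\varphi(x,y)=2\Phi\{-(x-y)/\sqrt2\}$. The next lemma is the product case of the comparison in Hung and Fithian (2019).

**Lemma 3.** *If $g$ is log-concave, $y\le v\le x$ lie in the interior of its support, and $a\ge(x-v)/2$, then $Q_g(x,y;a)\le\psi_g(x,v)$.*

*Proof.* For $s\ge0$, log-concavity gives $g(y-s)/g(y)\le g(v-s)/g(v)$. For $s\le0$ the inequality is reversed. Hence $Q_g(x,y;a)\le Q_g(x,v;a)$, and $Q_g$ is non-increasing in $a$. ∎

Fix distinct arms $j_1,\dots,j_r$ and write $j=j_r$. Suppose that some arm $b$ outside this list has $d_b\le d_j$. Let $A=\{[1]=j_1,\dots,[r]=j_r\}$. We claim that
$$\mathbb P(p_r\le\alpha,\ A)\le\alpha\,\mathbb P(A).\tag{8}$$

Condition on $L$ and on $x_k$ for all $k\ne j,b$. This fixes $m=(x_j+x_b)/2$. Write $x_j=m+z$ and $x_b=m-z$. Let $v$ be the largest $x_k$ with $k\notin\{j_1,\dots,j_r,b\}$, or zero if there is none. The event $A$ is then empty or of the form $z_0<z<z_1$, where $z_0=\max(0,v-m)$ and $z_1\le m$.

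By (7), the conditional density of $z$ on $A$ is proportional to $f(m+z)f(m-z)\,\omega(z)$, where
$$\omega(z)=\mathbf 1\{z<z_1\}\,e^{-(\theta_j-\theta_b)z}\big\{H_{\theta_j}(m+z)+H_{\theta_b}(m-z)+C\big\}$$
and $C\ge0$ does not depend on $z$. The expression in braces equals
$$\big\{H_{\theta_j}(m+z)+H_{\theta_j}(m-z)\big\}+(H_{\theta_b}-H_{\theta_j})(m-z)+C.$$
For $z\ge0$, its first part is non-increasing by Lemma 2(c), and its second part is non-increasing by Lemma 2(b). So $\omega$ is non-increasing.

It follows that $z$ is stochastically no larger than a variable with density proportional to $f(m+z)f(m-z)$ on $(z_0,m)$. The upper tail probability of that reference law at the observed $z$ is $\tilde p=Q_f(x_j,x_b;z-z_0)$. Hence $\tilde p\le\alpha$ has conditional probability at most $\alpha$.

On $A$ we have $x_{[r+1]}=\max(x_b,v)$ and
$$z-z_0=\min\{(x_j-x_b)/2,\ x_j-v\}\ge(x_j-x_{[r+1]})/2.$$
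Lemma 3 gives $\tilde p\le p_r$, which proves (8).

(i) Sum (8), with $r=1$, over the arms that are not uniquely best.

(ii) Let $r$ be the first index for which $C_r$ is false, if there is one. Any false declaration requires $p_r\le\alpha$. Whether $r$ is the first such index is determined by the list $([1],\dots,[r])$. The events $A$ corresponding to these lists are disjoint, over all $r$, and each satisfies (8). Summing proves (ii).

(iii) Let $K=2$ and $d_1=d_2=0$. Since $H_0(x)=x$, the function $\omega$ is constant, and $p_1$ is exactly uniform. Claim $C_1$ is always false, so the error is $\alpha$.

For $K\ge3$, keep these two arms and let the other distances tend to infinity. Let $L^0$ be the level of the two-arm solution. By Lemma 1, $\tau-T_1(L^0)-T_2(L^0)>0$ almost surely, whereas $\xi=\sum_{k\ge3}T_k(L^0)\to0$ in probability. Once $\xi$ is smaller than that difference, the $K$-arm solution has the same level, and one of $t_1,t_2$ is reduced by $\xi$. By continuity of $\psi$, $p_1$ converges in probability to its two-arm value. The error therefore tends to $\alpha$. ∎

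### A.5 Proof of Theorem 4

Let $W_j$ be independent standard Brownian motions on $[0,1]$. Consider sequences of drifts $\eta_j$, with norms $a_j$, and of variables $(\ell,u_1,\dots,u_K)$ that almost surely satisfy
$$\max_{s\le u_j}|\eta_js+W_j(s)|=\ell+o(1)\quad(j=1,\dots,K),\qquad\sum_ju_j=1.\tag{9}$$
By Brownian scaling, the CD design has this form with no error term, for $\eta_j=\sqrt\tau(\mu_j-\gamma)$, $\ell=L/\sqrt\tau$ and $u_j=t_j/\tau$.

**Lemma 4.** *Assume (9). Suppose that $a_1=\min_ja_j\to\infty$, $\eta_j/a_j\to v_j$, $a_j-a_1\to\delta_j\in[0,\infty]$ and $a_1^{-1}/\sum_ka_k^{-1}\to\rho$. Let $x_j=\varsigma^2u_j/\ell^2$, where $\varsigma\to1$ almost surely. Then, almost surely,*
$$\frac{a_1u_j-\ell}{\sqrt\rho}\to\zeta_j:=Z_j-\delta_j\sqrt\rho,\qquad p_1\to2\Phi\Big(-\frac{\zeta_{(1)}-\zeta_{(2)}}{\sqrt2}\Big),$$
*where $Z_j=-v_j'W_j(\rho)/\sqrt\rho$, and $\zeta_{(1)}\ge\zeta_{(2)}$ are the two largest $\zeta_j$.*

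*Proof.* From (9), $a_ju_j=\ell+O(1)$. Dividing by $a_j$ and summing gives $\ell/a_1\to\rho$.

If $\delta_j<\infty$, then $u_j\to\rho$, and the maximum in (9) is attained within $O(1/a_j)$ of $u_j$. Expanding the norm there gives $\ell=a_ju_j+v_j'W_j(\rho)+o(1)$, which is the stated limit. If $\delta_j=\infty$, then
$$a_1u_j-\ell=-\ell(1-a_1/a_j)+O(1)\to-\infty,$$
because $a_1(1-a_1/a_j)\ge\frac12\min(a_1,a_j-a_1)$.

For the p-value, replace $f$ by its tilt $f_z(1,\cdot)$, with $z=a_1\ell/\varsigma^2\to\infty$. This is the density of $T(1)$ under a drift of norm $z$, and hence of $T(z)/z^2$ under a unit drift $v$. Under that unit drift, $T(z)/z\to1$ and $z=T(z)+v'W(z)+o_P(\sqrt z)$. So the tilted law, standardised by $x\mapsto z^{3/2}(x-1/z)$, converges weakly to $N(0,1)$.

Log-concave densities that converge weakly to a continuous density converge uniformly and in $L^1$ (Cule and Samworth, 2010, Proposition 2). The standardised observations are
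$$z^{3/2}(x_j-1/z)=\varsigma^{-1}(a_1/\ell)^{1/2}(a_1u_j-\ell)\to\zeta_j.$$
If $\zeta_{(2)}$ is finite, both integrals defining $p_1$ therefore converge to their normal versions. If $\zeta_{(2)}=-\infty$, Lemma 3 gives $\limsup p_1\le\psi_\varphi(\zeta_{(1)},y)$ for every $y<\zeta_{(1)}$, so $p_1\to0$. ∎

Part (ii) of Theorem 4 follows by passing to subsequences along which the directions converge. Part (i) with $d_1>0$ is the case where $\delta_j=\infty$ for all $j\ge2$.

If $d_1=0$, note that $u\mapsto f(u)f(x+y-u)$ is log-concave and symmetric about $(x+y)/2$. It is thus non-decreasing up to that point, and $\psi(x,y)\le2y/(x+y)$. Theorem 2(ii) now shows that arm 1 is selected with probability tending to one and that $p_1\to0$ in probability. ∎

### A.6 Proof of Proposition 1

Suppose that arm $J$ is ranked first and arm $k$ second. The posterior density of $\mu_k$ is at most $\sqrt{N_k}/(\sigma_k\sqrt{2\pi})$. For a constant $C$ depending only on the variances,
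$$1-\widehat\pi\le C\sqrt{N_k/N_J}\,\{|z_J(N_J)|+1\}.\tag{10}$$
Values of $G$ from different arms are almost surely distinct. Put $G_j^*(n)=\max_{B\le i\le n}G_j(i)$.

*Case $1/2<\kappa<1$.* Almost surely $G_j(n)\to\infty$ for $j\ge3$. By the law of the iterated logarithm, $G_j(n)\to0$ for $j=1,2$. The event $\{\max(G_1(B),G_2(B))>0\}$ has the probability stated in the proposition. On this event, the larger of $G_1^*(\infty)$ and $G_2^*(\infty)$ is attained, and is therefore strictly larger than the other.

Let $J$ be the arm with the smaller supremum. Every other arm eventually exceeds $G_J^*(\infty)$ and is then never sampled again. Those arms end with finite sample sizes and with sample means different from $\gamma$. So $J$ is eventually ranked first, and (10) gives $\widehat\pi\to1$. Fatou's lemma completes this case.

*Case $\kappa\ge1$.* Here $r_j(n)$ is bounded away from zero. Fix $\epsilon<1/K$ and put $m=\lfloor\epsilon N\rfloor$. For $j=1,2$, the law of the iterated logarithm gives $G_j^*(m)\to\infty$ and $G_j^*(N)=O(\log\log N)$, while $\max_{m\le n\le N}G_j(n)=O_P(1)$. For $j\ge3$, $G_j(m)$ grows linearly in $N$.

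Let $J\in\{1,2\}$ have the smaller value of $G_j^*(N)$, and call this value $g$. With probability tending to one, $g=G_J^*(m)$ and $G_k^*(m)>g$ for all $k\ne J$. Then $N_k\le m$ for $k\ne J$, and $N_J>N/K$.

In particular, $J$ was sampled while its index was $g$. From that time on, the other arms had indices above $g$ and were not sampled. Hence $z_k(N_k)^2>2g\to\infty$ for $k\ne J$. On the other hand, $|z_J(N_J)|\le\max_{j\le2}\max_{N/K\le n\le N}|z_j(n)|$, which is $O_P(1)$ and does not depend on $\epsilon$. So $J$ is ranked first with probability tending to one, and (10) gives $1-\widehat\pi\le\sqrt\epsilon\,O_P(1)$. Let $\epsilon\to0$. ∎

### A.7 Proof of Theorem 5

(i) Condition on the burn-in, so that the weights are constants. Let $j$ be an arm that is not uniquely best, and choose $k\ne j$ with $d_k\le d_j$. Condition further on $L$, on $t_j^\circ+t_k^\circ$ and on the other $t_i^\circ$. Every factor $\bar\nu_i$ in (6) is then constant. The density of $t_j^\circ$ is proportional to
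$$g_j(t_j^\circ)\,g_k(t_k^\circ)\,e^{-(d_j^2-d_k^2)t_j^\circ/2}.$$

Selection of $j$ is a fixed lower bound on $t_j^\circ$. The quantity $\tilde p_k$ is the upper tail probability of the truncated law without the last factor, and that factor is non-increasing. Thus $\mathbb P(\tilde p_k\le\alpha\mid j\text{ selected})\le\alpha$. A declaration requires $\tilde p_k\le\alpha$; this is the intersection–union principle of Berger (1982). Summing over $j$ proves (i).

(ii) We have $c_j\to c_j^*=d_j^*w(d_j^*)$ in probability, and the weights are independent of the later responses. By passing to subsequences, we may treat them as deterministic and convergent, and assume that the directions converge. As in Section A.3, both $d_jt_j$ and $d_jt_j^\circ$ equal $c_jL+O_P(\sqrt\tau)$. This gives the limiting shares.

Work on the scaled Brownian space of Section A.5, and put $y_j=(d_1t_j^\circ-c_jL)/\sqrt{\rho_1\tau}$. The expansion in Lemma 4, with level $c_j\ell$ for arm $j$, gives $y_j\to\zeta_j=Z_j-\delta_j\sqrt{\rho_1}$. The selected arm maximises $y_j/c_j$. Since $c_j^*=c_1^*$ whenever $\delta_j<\infty$, it is eventually the arm $j$ with the largest $\zeta_j$.

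Replace each $g_i$ by $f_{d_1}(c_iL,\cdot)$. The common tilt cancels in $\tilde p_k$. In the coordinate $y_i$, this density, denoted $\tilde g_i$, converges uniformly to the $N(0,c_i^*/c_1^*)$ density, as in Lemma 4. In the same units, $b_k$ is given by its defining formula with $y$ in place of $t^\circ$.

If $\delta_k<\infty$, it follows that
$$\tilde p_k\to Q_\varphi\Big(\zeta_j,\zeta_k;\ \min\big\{\tfrac12(\zeta_j-\zeta_k),\ \zeta_j-\max_{i\ne j,k}\zeta_i\big\}\Big).$$
By Lemma 3, the largest of these limits is $\psi_\varphi(\zeta_{(1)},\zeta_{(2)})$, attained at the runner-up.

If $\delta_k=\infty$, then $y_k\to-\infty$, and the scaled $b_k$ is eventually larger than some $b\in(0,1)$. By concavity, the slope of $\log\tilde g_k$ to the left of $y_k+1$ eventually exceeds any given $A>0$. Therefore
$$\tilde p_k\le\frac{A^{-1}\sup\tilde g_j}{\int_{-b}^0\tilde g_j(y_j+s)\,ds}.$$
The denominator has a positive limit and $A$ is arbitrary, so $\tilde p_k\to0$.

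Thus $\max_k\tilde p_k\to2\Phi\{-(\zeta_{(1)}-\zeta_{(2)})/\sqrt2\}$, and the limiting power is $\Pi(\rho_1)$. ∎

### A.8 Proof of Theorem 6

Rescale so that $\sigma=1$. The within-arm sum of squares of the first $n$ responses does not involve the means, and equals $qn+o(n)$ almost surely. Hence $\widehat\sigma\to1$ uniformly over the means and the allocations.

Take any bounded sequence of means and put $\eta_j=\sqrt N(\mu_j-\gamma)$. It suffices to bound the limiting error along a further subsequence of any given subsequence. We may assume that arm 1 is a best arm, that the set of best arms is constant, and that each $\eta_j$ either converges or tends to infinity in norm.

By Donsker's theorem and Skorokhod's representation, we may also assume that the scaled partial sums of the errors converge uniformly and almost surely to $W_j$. Along a further subsequence, $\widehat\sigma\to1$ almost surely on this space.

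The allocation rule gives
$$\max_{n<N_j}|S_j(n)|\le\Lambda\le\max_{n\le N_j}|S_j(n)|.$$
Every increment is $o(\sqrt N)$, uniformly, because the means are bounded and $W_j$ is continuous. So $\ell=\Lambda/\sqrt N$ and $u_j=N_j/N$ satisfy (9), and $x_j=\widehat\sigma^2u_j/\ell^2$.

*Case 1: $a_1$ is bounded.* Let $\mathcal A$ be the set of arms for which $\eta_j$ converges. Then $\ell$ is bounded, and $u_j\to0$ for $j\notin\mathcal A$. If $\mathcal A=\{1\}$, arm 1 is the unique best and is eventually selected.

Otherwise, every limit point of $(\ell,(u_j)_{j\in\mathcal A})$ solves (2) for the arms in $\mathcal A$, with $\tau=1$ and the limiting drifts. By Theorem 1, this solution is almost surely unique and has positive, distinct coordinates. So the selected arm and $p_1$ converge almost surely to those of the limiting CD trial. An arm of $\mathcal A$ that is not uniquely best along the sequence is not uniquely best in the limit. The reverse Fatou lemma and Theorem 3(i) bound the limiting error by $\alpha$.

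*Case 2: $a_1\to\infty$.* Along a further subsequence, Lemma 4 applies with $\varsigma=\widehat\sigma$. If only $\delta_1$ is finite, arm 1 is the unique best and is eventually selected.

Otherwise, the limit is the two-sided comparison of the two largest among independent $N(-\delta_j\sqrt\rho,1)$ variables, over the arms with $\delta_j<\infty$. This is the procedure of Gutmann and Maymin (1987). The proof of (8) applies to it, with $\varphi$ in place of $f$, with $v=-\infty$ if no third arm remains, and with $\omega(z)=e^{-(\delta_j-\delta_b)\sqrt\rho\,z}$. Its probability of declaring an arm that is not uniquely best is therefore at most $\alpha$, and the reverse Fatou lemma again gives the bound. The same application of Lemma 4 gives the power statement. ∎
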